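\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\tsalg}{\textsc{TSLasso}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\rrr}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\av}{\operatorname{av}}

\title{A Short Proof of Support Recovery\\ in Dictionary-based Manifold Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the support recovery guarantee of Zhang, Koelle and
Meil\u{a} for \tsalg, an algorithm that picks coordinates for a manifold from a
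dictionary of functions. One inequality for the residual of an arbitrary
minimizer rules out both false inclusion and false exclusion. We also prove the
required bound on tangent space estimation, by counting sample points in balls.
The proof allows a wider range of regularization parameters and makes the sample
size requirement explicit, including its unavoidable dependence on the dictionary.
\end{abstract}

\section{Introduction}

The coordinates produced by manifold learning are usually hard to interpret.
Zhang, Koelle and Meil\u{a} \cite{ZKM} address this by choosing coordinates from
a list of functions that already have a meaning, such as the torsion angles of a
molecule. Their algorithm, \tsalg, estimates tangent spaces and then solves a
Group Lasso problem. Their main result \cite[Proposition~4.2]{ZKM} says that it
makes the correct choice with high probability.

The proof in \cite{ZKM} constructs a primal-dual witness, tracks how the
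incoherence parameters and an inverse Gram matrix react to errors in the tangent
spaces, and imports a bound on those errors from \cite{AL}. This paper shows that
the first two steps can be dropped and that the third has an elementary proof.
The main observation is that the correct gradients span the whole tangent space.
The optimality conditions for these gradients therefore bound the entire
residual, whatever the support of the minimizer may be.

\paragraph{Problem Statement}
We observe points $\xi_1,\dots,\xi_n$ on a submanifold $\M\subset\rrr^D$ of known
dimension $d$, and we can evaluate the gradients of functions $f_1,\dots,f_p$. An
unknown set $S\subset[p]$ of size $d$ indexes functions that form local
coordinates almost everywhere on $\M$. The goal is to show that \tsalg\ outputs $S$.

Section~\ref{sec:bg} lists the standard facts we use, and Section~\ref{sec:alg}
recalls the algorithm. Section~\ref{sec:theory} states the guarantee, and
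Section~\ref{sec:related} compares the argument with earlier work. The complete
proof is in Appendix~\ref{sec:proofs}. Appendix~\ref{sec:add}, which that proof
does not use, settles two questions about how the statement is to be read.

\section{Preliminaries: Small Balls on Manifolds}
\label{sec:bg}

We write $\norm{\cdot}$ for the Euclidean and operator norms, $\norm{\cdot}_F$
for the Frobenius norm, and $U(x,s)$ for the closed ball in $\rrr^D$ with center
$x$ and radius $s$. Let $\M$ be a compact $d$-dimensional $C^1$ submanifold, with
or without boundary, of reach at least $\tau\in(0,\infty)$. Let $P$ be a
probability measure on $\M$ whose density with respect to Hausdorff measure takes
values in $[\pi_{\min},\pi_{\max}]\subset(0,\infty)$. There are constants
$a_-,a_+,r_0>0$, depending only on $\M,\pi_{\min},\pi_{\max}$, such that for all
$x,y\in\M$ and $0<s\le r_0$:
\begin{itemize}
\item[(G1)] $\operatorname{dist}(y-x,\T_x\M)\le\norm{y-x}^2/(2\tau)$;
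\item[(G2)] $a_-s^d\le P(U(x,s))\le a_+s^d$;
\item[(G3)] for each unit $v\in\T_x\M$, one of the points $x\pm sv$ is within
$s/4$ of $\M$.
\end{itemize}
Fact (G1) is Federer's characterization of the reach \cite[Theorem~4.18]{Fed}.
For the other two, cover $\M$ by finitely many bi-Lipschitz parametrizations
$\psi$ with uniformly continuous derivatives, defined on relatively open subsets
of a closed half-space of $\rrr^d$. By compactness, for $s$ small enough each set
$\M\cap U(x,s)$ lies in one chart. Bi-Lipschitz maps change volumes by bounded
factors, which gives (G2). If $x=\psi(a)$ and $v=D\psi(a)w$, then one of
$a\pm sw$ lies in the half-space, and $\psi(a\pm sw)=x\pm sv+o(s)$ uniformly in
$x$ and $v$. This gives (G3).

We also use the Chernoff bounds. A binomial variable with mean at least $m$ is
below $m/2$ with probability at most $e^{-m/8}$. One with mean at most $m'$ is
above $2m'$ with probability at most $e^{-m'/3}$.

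\section{The \tsalg\ algorithm}
\label{sec:alg}

\subsection{Tangent Space Estimation}
The neighborhood radius and the kernel bandwidth are both
\[
r_n=C\Big(\frac{\log n}{n-1}\Big)^{1/d}.
\]
Each sample point $\xi_l\in U(\xi_i,r_n)$ receives the Gaussian weight
$K_{il}=\exp(-\norm{\xi_l-\xi_i}^2/r_n^2)\in[e^{-1},1]$. Let $\bar\xi_i$ be the
weighted mean of these points, and let $Z_i$ be the matrix with rows
$K_{il}^{1/2}(\xi_l-\bar\xi_i)^\top$. The estimated basis
$T_i\in\rrr^{D\times d}$ consists of $d$ leading orthonormal eigenvectors of
$Z_i^\top Z_i$.

\subsection{Loss Function}
The dictionary is first normalized: $f_j$ is replaced by $f_j/\gamma_j$, where
$\gamma_j^2=\frac1n\sum_i\norm{\nabla f_j(\xi_i)}^2$. As in the proof in
\cite{ZKM}, the symbols $f_j$ and all constants derived from them refer from now
on to the functions that enter the loss. (Proposition~\ref{prop:raw} treats
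constants computed before normalization.)

Let $X_i\in\rrr^{d\times p}$ have columns $x_{ij}=T_i^\top\nabla f_j(\xi_i)$, and
let $X_{iS}$ consist of the columns indexed by $S$. For $B=(B_1,\dots,B_n)$ with
$B_i\in\rrr^{p\times d}$, let $B_{.j}\in\rrr^{nd}$ collect the $j$-th rows of all
the $B_i$. The algorithm finds a minimizer $\widehat B$ of
\begin{equation}
J(B)=\frac12\sum_{i=1}^n\norm{I_d-X_iB_i}_F^2+t\sum_{j=1}^p\norm{B_{.j}},
\qquad t=\frac{\lambda_n}{\sqrt{nd}}>0,
\label{eq:obj}
\end{equation}
and outputs $S(\widehat B)=\{j:\widehat B_{.j}\ne0\}$.

Put $R_i=I_d-X_iB_i$ and $z_j=(x_{ij}^\top R_i)_{i\le n}\in\rrr^{nd}$. The
gradient of the quadratic term with respect to $B_{.j}$ is $-z_j$. So $B$
minimizes the convex function $J$ if and only if, for every $j$,
\begin{equation}
\norm{z_j}\le t,\qquad\text{and}\qquad
z_j=t\,B_{.j}/\norm{B_{.j}}\ \text{ whenever }B_{.j}\neq0 .
\label{eq:kkt}
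\end{equation}
These are the usual Group Lasso optimality conditions \cite{YL}.

\section{Support Recovery Guarantee}
\label{sec:theory}

For $\xi\in\M$, let $T_\xi$ be an orthonormal basis of the true tangent space.
Define $x_{\xi j}=T_\xi^\top\nabla f_j(\xi)$ and
$X_{\xi S}=[x_{\xi j}]_{j\in S}$.

\begin{assumption}\label{as:all}
\leavevmode
\begin{enumerate}
\item $\M$ and $P$ are as in Section~\ref{sec:bg}, and the $\xi_i$ are
independent with law $P$.
\item On a set $\M_0\subset\M$ of full measure the gradients exist,
$\delta:=\inf_{\xi,j}\norm{\nabla f_j(\xi)}$ is positive, and
$\Gamma:=\sup_{\xi,j}\norm{\nabla f_j(\xi)}$ is finite.
\item $|S|=d$, and $X_{\xi S}$ is invertible for all $\xi\in\M_0$.
\end{enumerate}
\end{assumption}

These conditions follow from Assumption~4.1 of \cite{ZKM}. They also allow
angles, which are differentiable only off a cut. All suprema and infima over
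$\xi$ are taken on $\M_0$; compared with using all of $\M$, this can only weaken
the hypotheses below. We discard the null event that some $\xi_i$ is outside $\M_0$.

Let $\tilde x_{\xi j}=x_{\xi j}/\norm{\nabla f_j(\xi)}$,
$G_\xi=\diag(\norm{\nabla f_j(\xi)})_{j\in S}$ and
$\tilde X_{\xi S}=X_{\xi S}G_\xi^{-1}$. The parameters of \cite{ZKM} are
\begin{align*}
b_S&=\inf_{\xi}\min_{j\in S}\norm{\text{row $j$ of }X_{\xi S}^{-1}},&
\mu_S&=\sup_{\xi,\ j\in S,\ k\notin S}|\tilde x_{\xi j}^\top\tilde x_{\xi k}|,\\
\nu_S&=\sup_\xi\norm{(\tilde X_{\xi S}^\top\tilde X_{\xi S})^{-1}-G_\xi^2},&
\phi_S&=\sup_{\xi}\max_{j\in S}\norm{\nabla f_j(\xi)}.
\end{align*}
With the abbreviations $\kappa=1+\nu_S/\delta^2$ and
$\theta=\kappa^2\mu_S\phi_S\Gamma d$, the two hypotheses of \cite{ZKM} read
\begin{equation}
\theta<1,\qquad \lambda_n\kappa^2<b_S\sqrt n/2 .
\label{eq:hyp}
\end{equation}

\begin{proposition}\label{prop:recovery}
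Let Assumption~\ref{as:all} hold. There are constants $C_0$ and $A$, depending
only on $\M,\pi_{\min},\pi_{\max}$, with the following property. Fix $C\ge C_0$,
and choose $N\ge2$ so that $2r_n\le r_0$ for all $n>N$. For each $n>N$ there is
an event $\Ev_n$, defined without reference to the dictionary, such that
\[
\Pr(\Ev_n)\ \ge\ 1-2n^{-2}\ \ge\ 1-4(1/n)^{2/d}.
\]
On $\Ev_n$, the hypotheses \eqref{eq:hyp} imply $S(\widehat B)=S$ as soon as $n$
is large enough that
\begin{equation}
2A\Gamma\sqrt{d\kappa}\;r_n<1-\theta .
\label{eq:large}
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{sec:proofs}. The hypothesis $\theta<1$ implies that
along every unit tangent direction the functions in $S$ vary quickly and the
others vary slowly. The same is then true along nearby directions, in particular
along the estimated ones. Such a gap, together with \eqref{eq:kkt}, determines
the support. The proof also shows that the second hypothesis in \eqref{eq:hyp}
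can be relaxed to $\lambda_n<n/(2\sqrt\kappa)$. This range is larger by a factor
of at least $\sqrt n$ and does not involve $b_S$.

One difference from the printed statement should be noted. Proposition~4.2 of
\cite{ZKM} says that the threshold on $n$ depends only on
$\M,\pi_{\min},\pi_{\max}$. Its proof, however, needs the tangent space error to
be below a constant $c_0$ that depends on the dictionary. Condition
\eqref{eq:large} is this requirement made explicit. Appendix~\ref{sec:threshold}
shows that nothing is lost by stating it. If $\M$ has no boundary and the $f_j$
are real-valued and $C^1$ near all of $\M$, then \eqref{eq:hyp} never holds, so
the printed statement is trivially true. If either a boundary or an angle is
allowed, then no threshold independent of the dictionary exists in general.

\section{Discussion and Related Work}
\label{sec:related}

The algorithm, its parameters and the recovery statement are due to Zhang, Koelle
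and Meil\u{a} \cite{ZKM}, building on \cite{KZMC}. A conference version appeared
as \cite{KZMM}. Our comparisons and lemma numbers refer to \cite{ZKM} only. We
keep its division into a deterministic part and a sampling part. We also keep the
bound $\norm{(X_{\xi S}^\top X_{\xi S})^{-1}}\le\kappa$ of its Lemma~A.5, whose
one-line proof we repeat.

For the deterministic part, \cite{ZKM} follows the primal-dual witness method
\cite{Wai,OWJ}. It solves a restricted problem, builds a dual variable, checks
strict feasibility, transfers the support to other minimizers, and bounds the
coefficient errors row by row. Lemma~\ref{lem:gap} replaces these steps by one
inequality and a rank count. Its hypothesis is Lipschitz in the tangent
direction, so no perturbation bounds for $\mu_S$, $\nu_S$ or a matrix inverse are
needed. Excluding a group by locating the optimal residual in a ball is the idea
behind safe screening rules \cite{EVR,BERG}, and the hypothesis of
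Lemma~\ref{lem:gap} is a strong form of Tropp's exact recovery condition
\cite{Tro}. What is special to \tsalg\ is that $X_{iS}$ is square, which supplies
the ball, and that the response $I_d$ has full rank, which prevents false exclusion.

For the sampling part, the rate in Lemma~\ref{lem:pca} is known for unweighted
local PCA, by Aamari and Levrard \cite{AL} and, with boundary, by Aamari, Aaron
and Levrard \cite[Proposition~3.2]{AAL}. Their constants are uniform over classes
of manifolds. That uniformity is not needed here, and a direct proof suffices. It
uses no concentration of covariance matrices, and it covers the Gaussian weights
that the algorithm uses. The net argument is standard (see \cite{NSW}), and the
last step is a simple case of the reasoning behind Wedin's $\sin\Theta$
theorem \cite{Wed}.

\appendix
\section*{Supplementary Materials}

\section{Proofs}
\label{sec:proofs}

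\subsection{A Gap Determines the Support}

The first lemma holds for arbitrary matrices $X_i\in\rrr^{d\times p}$.

\begin{lemma}\label{lem:gap}
Let $|S|=d$ and $0<\lambda_n<n\sigma$. Suppose that for all $i$, all $k\notin S$
and all unit $u\in\rrr^d$,
\[
\norm{X_{iS}^\top u}\ \ge\ \sigma\ >\ \sqrt d\,|x_{ik}^\top u| .
\]
Then every minimizer $B$ of \eqref{eq:obj} has $S(B)=S$.
\end{lemma}

\begin{proof}
Let $\rho^2=\sum_i\norm{R_i}_F^2$. By the hypothesis and \eqref{eq:kkt},
\begin{equation}
\sigma^2\rho^2\ \le\ \sum_{i}\norm{X_{iS}^\top R_i}_F^2
\ =\ \sum_{j\in S}\norm{z_j}^2\ \le\ dt^2 .
\label{eq:key}
\end{equation}
For $k\notin S$ it follows that
$\norm{z_k}\le\rho\max_i\norm{x_{ik}}\le(t\sqrt d/\sigma)\max_i\norm{x_{ik}}<t$.
So $B_{.k}=0$ by \eqref{eq:kkt}, and $S(B)\subset S$.

Inequality \eqref{eq:key} also gives $\rho^2\le\lambda_n^2/(n\sigma^2)<n$, so
$\norm{R_i}_F<1$ for some $i$. Then $X_iB_i=I_d-R_i$ has rank $d$, and $B_i$ has
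at least $d$ nonzero rows. Hence $S(B)=S$.
\end{proof}

The next lemma finds such a gap on the true tangent spaces. We write
$\nabla f_S$ for the $D\times d$ matrix with columns $\nabla f_j$, $j\in S$.

\begin{lemma}\label{lem:true}
Suppose $\kappa<\infty$. Then $b_S\le\sqrt\kappa$, and for all $\xi\in\M_0$,
$k\notin S$ and unit $v\in\T_\xi\M$,
\[
\norm{\nabla f_S(\xi)^\top v}\ge\kappa^{-1/2},\qquad
\sqrt d\,|\nabla f_k(\xi)^\top v|\le\theta\kappa^{-1/2}.
\]
\end{lemma}

\begin{proof}
By the definition of $\nu_S$,
\begin{equation}
(X_{\xi S}^\top X_{\xi S})^{-1}=I_d+G_\xi^{-1}EG_\xi^{-1}
\quad\text{with }\norm E\le\nu_S .
\label{eq:gram}
\end{equation}
Thus $\norm{X_{\xi S}^{-1}}\le\sqrt\kappa$, which gives the first two claims.
By the definition of $\mu_S$,
\begin{equation}
\kappa^{-1/2}\norm{x_{\xi k}}\le\norm{X_{\xi S}^\top x_{\xi k}}
\le\sqrt d\,\mu_S\phi_S\norm{\nabla f_k(\xi)} .
\label{eq:inc}
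\end{equation}
So $\sqrt d\,\norm{x_{\xi k}}\le\theta\kappa^{-3/2}\le\theta\kappa^{-1/2}$,
which gives the third.
\end{proof}

\subsection{Accuracy of the Tangent Spaces}

\begin{lemma}\label{lem:pca}
There are $C_0$ and $A$, depending only on $\M,\pi_{\min},\pi_{\max}$, such that
the following holds if $C\ge C_0$, $n\ge2$ and $2r_n\le r_0$. On an event $\Ev_n$
of probability at least $1-2n^{-2}$, for every $i$, each unit vector in the
column space of $T_i$ is within $Ar_n$ of a unit vector in $\T_{\xi_i}\M$.
\end{lemma}

\begin{proof}
Write $r=r_n$, $m=a_-n(r/16)^d$ and $m'=a_+n(2r)^d\ge m$. Take
$C_0=32(24/a_-)^{1/d}$, so that $m\ge2^d\cdot24\log n$.

\emph{Counting.} Let $Y\subset\M$ be a maximal set with pairwise distances
greater than $r/16$. The balls $U(y,r/32)$, $y\in Y$, are disjoint, so
$|Y|\le2^dn/m\le n$ by (G2). Let $\Ev_n$ be the event that, for all $y\in Y$, the
ball $U(y,r/16)$ holds at least $m/2$ sample points and $U(y,2r)$ holds at most
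$2m'$. By (G2) and the Chernoff bounds, $\Ev_n$ fails with probability at most
$2ne^{-m/8}\le2n^{-2}$. Every $x\in\M$ is within $r/16$ of $Y$. So on $\Ev_n$,
for every $x\in\M$, the ball $U(x,r/8)$ holds at least $m/2$ sample points and
$U(x,r)$ holds at most $2m'$.

\emph{$Z_i$ is small on normal vectors.} Let $w\perp\T_{\xi_i}\M$ be a unit
vector. The weighted mean minimizes the weighted sum of squares, so by (G1),
\[
\norm{Z_iw}^2\le\sum_{\xi_l\in U(\xi_i,r)}K_{il}\big(w^\top(\xi_l-\xi_i)\big)^2
\le2m'\Big(\frac{r^2}{2\tau}\Big)^2=:\beta^2 .
\]

\emph{$Z_i$ is large on tangent vectors.} Let $v\in\T_{\xi_i}\M$ be a unit
vector. By (G3), after changing the sign of $v$ if needed, some $x\in\M$ is
within $r/8$ of $\xi_i+rv/2$. The balls $U(\xi_i,r/8)$ and $U(x,r/8)$ both lie in
$U(\xi_i,r)$. The function $\xi\mapsto v^\top(\xi-\xi_i)$ is at most $r/8$ on the
first and at least $r/4$ on the second. Hence, wherever $\bar\xi_i$ lies,
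$|v^\top(\xi-\bar\xi_i)|\ge r/16$ throughout one of the two balls, and
\[
\norm{Z_iv}^2\ge e^{-1}\,\frac m2\Big(\frac r{16}\Big)^2=:\alpha^2 .
\]

\emph{Conclusion.} The last bound holds on a $d$-dimensional space, so the $d$
leading singular values of $Z_i$ are at least $\alpha$. A unit vector $\hat v$ in
the column space of $T_i$ can therefore be written as $Z_i^\top h$ with
$\norm h\le1/\alpha$. For every unit normal $w$ we get
$|w^\top\hat v|=|(Z_iw)^\top h|\le\beta/\alpha$. So $\hat v$ is within
$\beta/\alpha$ of $\T_{\xi_i}\M$, and hence within $2\beta/\alpha$ of a unit
vector of that space. Finally, $2\beta/\alpha=Ar$ with
$A=32\tau^{-1}(32^de\,a_+/a_-)^{1/2}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:recovery}}

\begin{proof}
Take $C_0$, $A$ and $\Ev_n$ from Lemma~\ref{lem:pca}, and work on $\Ev_n$. Note
that \eqref{eq:hyp} forces $\kappa<\infty$. Put
$\sigma=(1+\theta)/(2\sqrt\kappa)$ and $\varepsilon=\sqrt d\,\Gamma Ar_n$. By
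\eqref{eq:large}, $\varepsilon<(1-\theta)/(2\sqrt\kappa)$.

Let $u\in\rrr^d$ be a unit vector. Then $T_iu$ is within $Ar_n$ of a unit vector
$v\in\T_{\xi_i}\M$. Both quantities displayed in Lemma~\ref{lem:true} are
$\sqrt d\,\Gamma$-Lipschitz functions of $v\in\rrr^D$. So for $k\notin S$,
\[
\norm{X_{iS}^\top u}\ \ge\ \kappa^{-1/2}-\varepsilon\ >\ \sigma\ >\
\theta\kappa^{-1/2}+\varepsilon\ \ge\ \sqrt d\,|x_{ik}^\top u| .
\]
Since $b_S\le\sqrt\kappa$, hypothesis \eqref{eq:hyp} gives
$\lambda_n<\sqrt n/(2\kappa^{3/2})\le n/(2\sqrt\kappa)\le n\sigma$.
Lemma~\ref{lem:gap} now yields $S(\widehat B)=S$.
\end{proof}

\section{Additional Results}
\label{sec:add}

Nothing in this section is needed for Proposition~\ref{prop:recovery}. It
concerns two points that the proof in \cite{ZKM} does not address.

\subsection{Dependence of the Sample Size on the Dictionary}
\label{sec:threshold}

Suppose first that $\M$ has no boundary and that the $f_j$ are real-valued and
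$C^1$ near all of $\M$. For $j\in S$, the continuous function
$\xi\mapsto\norm{x_{\xi j}}$ vanishes at a maximum of $f_j$ on $\M$. By
\eqref{eq:gram} it is at least $\kappa^{-1/2}$ on the dense set $\M_0$. So
$\kappa=\infty$ and \eqref{eq:hyp} fails. In this setting
Proposition~\ref{prop:recovery} therefore stays true with \eqref{eq:large}
deleted, which is the statement printed in \cite{ZKM}.

Now let $\M$ be a closed half of the unit circle in
$\rrr^2\times\{0\}\subset\rrr^3$, with the uniform law. (The full circle works as
well if angles are allowed.) In cylindrical coordinates
$(\varrho,\vartheta,\zeta)$, let
\[
f_1=\eta\vartheta+\sqrt{1-\eta^2}\,\zeta,\qquad f_2=\varrho,\qquad 0<\eta<1 .
\]
Both gradients have norm one on $\M$, so normalization has no effect. The only
single function of rank one on $\M$ is $f_1$, so $S=\{1\}$. We have $\mu_S=0$,
$\kappa=\eta^{-2}$ and $b_S=\eta^{-1}$. Thus \eqref{eq:hyp} holds with
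$\lambda_n=\eta^3/2$.

Fix any $n>N$ and work on $\Ev_n$, where every neighborhood holds at least
$m/2\ge2$ points. Almost surely $Z_i\neq0$, so $T_i$ lies in the plane $\zeta=0$
and $|x_{i1}|\le\eta$. If $x_{i2}=0$, then the true tangent is an eigenvector of
$Z_i^\top Z_i$, so the radial-tangential entry of that matrix vanishes. For each
fixed set of neighbor indices, this entry is a real analytic function of the
angles of the points. It is nonzero when all the other neighbors sit at one point
close to, but distinct from, $\xi_i$. Its zero set is therefore null.

Hence $\sigma=\min_i|x_{i2}|$ is almost surely positive on $\Ev_n$, and it does
not depend on $\eta$. When $\eta<\sigma$, Lemma~\ref{lem:gap} applied to the set
$\{2\}$ gives $S(\widehat B)=\{2\}$. Consequently
\[
\limsup_{\eta\to0}\Pr(S(\widehat B)=S)\le2n^{-2}<1-4n^{-2},
\]
and no threshold on $n$ works for all of these dictionaries.

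\subsection{Constants Computed Before Normalization}

One can also read \eqref{eq:hyp} as a condition on the dictionary as supplied,
with the algorithm normalizing it afterwards. The guarantee survives. For this
extension we do use a witness in the manner of \cite{Wai}.

\begin{proposition}\label{prop:raw}
Let Assumption~\ref{as:all} and \eqref{eq:hyp} hold for a fixed dictionary
$f_1,\dots,f_p$, and let $C\ge C_0$. Form the loss from the functions
$f_j/\gamma_j$. Then $\Pr(S(\widehat B)=S)\ge1-2n^{-2}$ for all sufficiently
large $n$.
\end{proposition}

\begin{proof}
After rescaling the rows of $B$, we may build $X_i$ from the original $f_j$ and
use the penalty $t\sum_j\gamma_j\norm{B_{.j}}$, where
$\delta\le\gamma_j\le\Gamma$. Then \eqref{eq:kkt} holds with $t\gamma_j$ in place
of $t$. Write $g_{ij}=\norm{\nabla f_j(\xi_i)}$, and $\av$ for the average over
$i$. We work on $\Ev_n$. All $o(1)$ and $O(1)$ terms are uniform in $i$, in
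$\lambda_n$ and over $\Ev_n$.

By Lemma~\ref{lem:pca}, the true bases can be chosen so that
$\norm{T_i-T_{\xi_i}}=o(1)$. So for large $n$, $W_i=X_{iS}^{-1}$ exists and is
$O(1)$. Let $w_{ij}$ be its rows. By \eqref{eq:gram} and \eqref{eq:inc}, for
$j\in S$ and $k\notin S$,
\begin{equation}
\big|\norm{w_{ij}}^2-1\big|\le\frac{\nu_S}{g_{ij}^2}+o(1),\qquad
\norm{W_ix_{ik}}\le\frac{\theta\,g_{ik}}{\kappa\Gamma\sqrt d}+o(1).
\label{eq:W}
\end{equation}
Also $\norm{w_{ij}}\ge1/\Gamma$, because $w_{ij}x_{ij}=1$.

Let $B$ minimize the loss subject to $S(B)\subset S$, so that the optimality
conditions hold for $j\in S$. Since $t<1$ by \eqref{eq:hyp}, the computation
\eqref{eq:key} gives $\sum_i\norm{R_i}_F^2=O(1)$. For $j\in S$, row $j$ of $B_i$
is $w_{ij}(I_d-R_i)$. Its squared norm $q_{ij}$ therefore satisfies
$\av|q_{ij}-\norm{w_{ij}}^2|=o(1)$. In particular
$Q_j:=\av q_{ij}\ge\Gamma^{-2}-o(1)$. So for large $n$ we have $S(B)=S$ and
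$\norm{x_{ij}^\top R_i}^2=t^2\gamma_j^2q_{ij}/(nQ_j)$ for $j\in S$.

Fix $k\notin S$ and put $h_j=\av(g_{ik}^2q_{ij})/Q_j\le\Gamma^2$. The two sides
of the first bound in \eqref{eq:W} give, after averaging,
\[
\gamma_j^2\le\nu_S+\Gamma^2Q_j+o(1),\qquad Q_jh_j\le\kappa\gamma_k^2+o(1).
\]
Since $\nu_S\le(\kappa-1)\gamma_k^2$ and $2\kappa-1\le\kappa^2$, it follows that
\[
\gamma_j^2h_j\le\Gamma^2(\nu_S+Q_jh_j)+o(1)\le\kappa^2\Gamma^2\gamma_k^2+o(1).
\]
Now $x_{ik}^\top R_i=(W_ix_{ik})^\top X_{iS}^\top R_i$, so the second bound in
\eqref{eq:W} yields
\[
\norm{z_k}^2\le\sum_i\norm{W_ix_{ik}}^2\sum_{j\in S}\norm{x_{ij}^\top R_i}^2
\le t^2\Big(\frac{\theta^2}{\kappa^2\Gamma^2d}\sum_{j\in S}\gamma_j^2h_j+o(1)\Big)
\le t^2\big(\theta^2\gamma_k^2+o(1)\big).
\]
For large $n$ this is less than $t^2\gamma_k^2$, so $B$ is an unconstrained
minimizer. By strict convexity of the squared norm, every minimizer has the same
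residuals $R_i$, and hence the same $z_k$. Every minimizer therefore vanishes
outside $S$, and it equals $B$ because the $X_{iS}$ are invertible.
\end{proof}

\end{document}
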